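# A Short Proof of Asymptotic Normality in Guided Censored Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Talamakrouni, El Ghouch and Van Keilegom derived the limit law of a parametrically guided local linear estimator for right censored data from the root-$n$ rate of the guide. We give a short, self-contained proof that needs only consistency of the guide and controls Beran's estimator through a mass balance identity. The original conclusion is recovered at interior points under weaker versions of the original assumptions and two provisos. The denominators of Beran's weights must be non-degenerate, and the smoothing bias must be negligible, as it is when the covariate density has a bounded third derivative. Examples show that neither proviso can be deleted, so the published statement needs amending.

*Key words:* Beran's estimator, Gronwall's inequality, local linear regression, parametric guide, right censoring, synthetic data

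## 1 Introduction

A parametrically guided estimator starts from a parametric fit and corrects it by smoothing. A good guide lowers the bias and leaves the asymptotic variance unchanged; see Hjort & Glad (1995), Glad (1998) and Martins-Filho *et al.* (2008). The usual analysis treats a fixed guide first and then passes to an estimated one through its root-$n$ consistency, as in Fan *et al.* (2009).

For right censored responses, El Ghouch & Van Keilegom (2008) studied local linear smoothing of the synthetic data of Koul *et al.* (1981), with the censoring law estimated as in Beran (1981). Talamakrouni *et al.* (2015), hereafter TEV, added a guide, and Talamakrouni *et al.* (2017) extended the method to quasi-likelihood. The main result of TEV, their Theorem 2, is the asymptotic normality of the guided estimator. Most of their proof goes into the root-$n$ rate of the guide, for which they use the i.i.d. representation of Du & Akritas (2002) and U-statistics of orders two and three. They also import a uniform rate for Beran's estimator from Van Keilegom & Akritas (1999).

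We avoid all of these tools by means of two observations. First, local linear weights reproduce linear functions. The guide therefore enters only through a term of the order of the squared bandwidth, and its consistency suffices.

Second, inverse Kaplan–Meier weights conserve mass. This gives a triangular linear system for their errors at the observed times, and Gronwall's inequality bounds its solution. We thus bypass the cumulative hazards and logarithmic expansions behind the known bounds for Beran's estimator (Dabrowska, 1989; Ausset *et al.*, 2019; Chen, 2019). Apart from Chebyshev's inequality, the only probabilistic tools needed are Bernstein's inequality and Lindeberg's theorem.

The conservation identity is classical. It underlies the redistribution algorithm of Efron (1967) and the weighting formulas of Robins & Rotnitzky (1992) and Satten & Datta (2001). Strawderman & Baer (2023) relate these to Volterra equations, whose stability is treated in Gill & Johansen (1990). Our calculations for local linear weights and least squares are also standard (Fan & Gijbels, 1996; Newey & McFadden, 1994). The contribution lies in combining these ingredients.

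Theorem 2 of TEV is not correct exactly as printed. The imported rate is applied to a fourth order kernel, which requires non-degenerate weights and more smoothness of the covariate density than is assumed. We state two conditions that supply what is missing and show that neither can be deleted. Whenever the imported rate does hold, our argument gives the printed conclusion without either condition.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the two examples. Section 5 concludes, and the proofs follow in the Appendix.

## 2 Model and estimation procedure

### 2.1 Definitions and notations

Let $Y\ge0$ be a response and $C$ a censoring time, independent given a real covariate $X$. The data are i.i.d. copies $(T_i,\delta_i,X_i)$, $i=1,\dots,n$, of $(T,\delta,X)$, where $T=\min(Y,C)$ and $\delta=\mathbf I(Y\le C)$. Write $F(\cdot|z)$, $G(\cdot|z)$ and $H(\cdot|z)$ for the distribution functions of $Y$, $C$ and $T$ given $X=z$, and let
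$$H_j(t|z)=P(T\le t,\delta=j\,|\,X=z),\qquad j=0,1.$$
For a known function $\phi$, the target is $m(z)=E(\phi(Y)|X=z)$. Under the assumptions below, the synthetic response
$$Y^*=\frac{\delta\phi(T)}{1-G(T|X)}\tag{1}$$
is bounded and satisfies $E(Y^*|X)=m(X)$. We put $\varepsilon^*=Y^*-m(X)$ and $\sigma_*^2(z)=\mathrm{Var}(\varepsilon^*|X=z)$.

### 2.2 The guided local linear estimator

Given a kernel $K_0$ and a bandwidth $h_0$, let $k_l(z)=(nh_0)^{-1}K_0((X_l-z)/h_0)$. Beran's estimator is
$$1-\hat G(t|z)=\prod_{s\le t}\left(1-\frac{\sum_l k_l(z)\mathbf I(T_l=s,\delta_l=0)}{\sum_l k_l(z)\mathbf I(T_l\ge s)}\right),\tag{2}$$
where $s$ runs over the distinct observed censoring times. In the absence of ties this is formula (6) of TEV, with $T_i$ in place of the misprinted $\phi(T_i)$. Substituting $\hat G$ for $G$ in (1) gives $\hat Y_i^*$, which is taken to be zero when $\delta_i\phi(T_i)=0$.

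The guide $m(\cdot,\theta)$, $\theta\in\Theta$, is fitted by least squares:
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_i\big(\hat Y_i^*-m(X_i,\theta)\big)^2.$$
Fix a point $x$, a kernel $K$ and a bandwidth $h$. Let $U_i=(X_i-x)/h$ and $s_r=(nh)^{-1}\sum_iK(U_i)U_i^r$. The guided estimator is
$$\hat m_{\hat G,\hat\theta}(x)=m(x,\hat\theta)+\sum_iW_i\big(\hat Y_i^*-m(X_i,\hat\theta)\big),\qquad W_i=\frac{K(U_i)}{nh}\,\frac{s_2-s_1U_i}{s_0s_2-s_1^2}.\tag{3}$$
The weights satisfy $\sum_iW_i=1$ and $\sum_iW_iU_i=0$.

## 3 Asymptotic results

The letter $c$ denotes positive constants that depend neither on $n$ nor on the indices and arguments involved. Rescaling the bandwidths lets us assume that the compactly supported kernels vanish outside $[-1,1]$.

**Assumption 1.**

(A.1) *$X$ takes values in a compact set $S$ that has $x$ in its interior. Its density $f_X$ is continuously differentiable and bounded away from zero on $S$, and is zero outside $S$.*

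(A.2) *$\phi$ is bounded and vanishes outside $[0,\tau]$, and $H(\tau|z)<1$ for all $z\in S$. Uniformly in $t\le\tau$, the functions $z\mapsto H_j(t|z)$ are Lipschitz on $S$ and have four bounded derivatives near $x$.*

(A.3) *$F(\cdot|z)$ is continuous for all $z\in S$, and $\sigma_*^2$ is positive and continuous at $x$.*

(A.4) *$K$ and $K_0$ are bounded and symmetric and integrate to one. Moreover, $K\ge0$ and $\int u^2K_0(u)du=0$.*

(A.5) *$h\to0$, $nh\to\infty$, $nh_0/\log n\to\infty$ and $nh_0^8=O(1)$.*

(A.6) *$m$ is twice continuously differentiable near $x$.*

These conditions follow from Assumption 1 of TEV under the usual conventions: $x$ is interior, $h\to0$, and bounded derivatives on $S$ give a Lipschitz bound.

### 3.1 The estimated synthetic responses

Define $a_n=(\log n/(nh_0))^{1/2}$, the mean denominator $p_n(z)=\int K_0(u)f_X(z+h_0u)du$, and the smoothing bias
$$\beta_n(z)=\max_{j=0,1}\ \sup_{t\le\tau}\left|\int K_0(u)f_X(z+h_0u)\big\{H_j(t|z+h_0u)-H_j(t|z)\big\}du\right|.\tag{4}$$
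By (A.2), $\sup_S\beta_n=O(h_0)$.

**Proposition 1.** *Let Assumption 1 hold, and let $S'\subset S$ satisfy $\liminf_n\inf_{S'}p_n>0$. Then, with probability tending to one,*
$$|\hat Y_i^*-Y_i^*|\le c\{a_n+\beta_n(X_i)\}\quad\text{for all } i \text{ with } X_i\in S'.\tag{5}$$

### 3.2 The estimator with an estimated guide

The next conditions on the guide are implied by Assumption 2 of TEV.

**Assumption 2.**

(B.1) *$\Theta\subset\mathbb R^p$ is compact and $m(z,\theta)$ is continuous on $S\times\Theta$. For $z$ near $x$, its second derivative $m^{(2)}(z,\theta)$ with respect to $z$ exists and is jointly continuous.*

(B.2) *$E(\phi(Y)-m(X,\theta))^2$ has a unique minimizer $\theta^*$ in $\Theta$.*

Put $b_n=\sup_{|z-x|\le h}\beta_n(z)$. The two conditions announced in the Introduction are

(D) $\liminf_n\inf_Sp_n>0$;

(E) $b_n=O(a_n)$.

When $S$ is an interval, $p_n(z)=f_X(z)\int K_0(u)\mathbf I(z+h_0u\in S)du+O(h_0)$. Hence (D) holds if $\int_{-a}^1K_0>0$ for all $a\in[0,1]$. This covers the usual fourth order kernels, which change sign once on $(0,1)$, from positive to negative.

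Finally, with $\mu_K^2=\int u^2K(u)du$, let
$$B(x,\theta)=\tfrac12h^2\mu_K^2\big(m^{(2)}(x)-m^{(2)}(x,\theta)\big),\qquad v(x)=\frac{\sigma_*^2(x)}{f_X(x)}\int K^2(u)du.$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (D) hold.*

*(i) There are random variables $N_n\xrightarrow{d}\mathcal N(0,v(x))$ such that*
$$\hat m_{\hat G,\hat\theta}(x)-m(x)-B(x,\theta^*)=(nh)^{-1/2}N_n+O_p(a_n+b_n)+o_p(h^2).\tag{6}$$

*(ii) Under (E),*
$$(nh)^{1/2}\big(\hat m_{\hat G,\hat\theta}(x)-m(x)-B(x,\theta^*)+O_p(a_n)+o_p(h^2)\big)\xrightarrow{d}\mathcal N(0,v(x)).$$
*If also $h_0/(h\log n)\to\infty$ and $nh^5=O(1)$, then*
$$(nh)^{1/2}\big(\hat m_{\hat G,\hat\theta}(x)-m(x)-B(x,\theta^*)\big)\xrightarrow{d}\mathcal N(0,v(x)).$$

*(iii) Condition (E) holds if $f_X$ has a bounded third derivative near $x$, or if $nh_0^5=O(\log n)$.*

Part (ii) consists of the two assertions of Theorem 2 of TEV. Their non-singularity condition (B.3) and differentiability of the guide in $\theta$ are not needed, and the bandwidths may be smaller than they allow.

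**Remark 1.** The proof in TEV rests on their equation (14),
$$\sup_{t\le\tau,\,z\in S}|\hat G(t^-|z)-G(t|z)|=O_p(a_n).$$
Whenever this holds, so does (5), with $S'=S$ and without the term $\beta_n$. Our proof of Theorem 1 then gives the conclusions of part (ii) without (D) or (E). It therefore covers every case in which the published proof applies.

**Remark 2.** Condition (D) serves only to make $\hat\theta$ consistent. Without it, the proof gives (6) for an arbitrary $\Theta$-valued statistic $\hat\theta$, with $B(x,\hat\theta)$ in place of $B(x,\theta^*)$.

## 4 Examples

Both examples satisfy the assumptions printed in TEV. One of those assumptions asks for a bounded continuous conditional density of $\varepsilon^*$. Since $Y^*$ always has an atom at zero, we read this as referring to the non-atomic part of the law.

In both examples, $Y$ is independent of $X$ and has density $\sin^2(\pi y)$ on $[0,2]$. We take $\phi=\mathbf I_{[0,1]}$, $\tau=1$ and $m(z,\theta)=\theta\in[0,1]$, so that $m\equiv1/2$ and $B\equiv0$. The bandwidths are $h=n^{-1/5}$ and $h_0=n^{-1/8}$, and $K$ is the biweight kernel.

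### 4.1 A covariate density with one derivative

Let $x=0$ and $f_X(z)=(2+z|z|)/4$ on $S=[-1,1]$. Given $X=z$, let $C$ be uniform on $[0,6/(2+z)]$. Take
$$K_0(u)=\tfrac{105}{64}(1-u^2)^2(1-3u^2),\qquad |u|\le1,$$
so that (D) holds. We show at the end of the Appendix that
$$n^{3/8}\big(\hat m_{\hat G,\hat\theta}(0)-m(0)\big)\xrightarrow{P}-\kappa\quad\text{for some }\kappa>0.\tag{7}$$
Either assertion of Theorem 1(ii) would make the error $O_p(n^{-2/5})$. Hence (E) cannot be deleted.

### 4.2 Degenerate weights

Let $X$ be uniform on
$$S=[-1,0]\cup\bigcup_{k\ge1}[2^{-k},2^{-k}+2^{-8k-16}],$$
and let $C$ be uniform on $[0,3]$ and independent of $X$. At $x=-1/2$, condition (E) holds. Take $K_0(u)=u^2(1-u^2)^2(\gamma_0-\gamma_1u^2)$ on $[-1,1]$, with the constants that make it a kernel of order four.

For $n=2^{8k+16}$, the $k$th short interval has length $1/n$ and lies farther than $h_0$ from the rest of $S$. With probability bounded away from zero, it contains exactly two observations: a censored one, and a later uncensored one with $T_i\le1$. As $K_0(0)=0$, the censored observation carries all the weight at $X_i$, so $\hat G(T_i|X_i)=1$. Then $\hat Y_i^*$ is infinite and $\hat\theta$ is undefined. Hence (D) cannot be deleted either.

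## 5 Conclusion

The limit law of the guided estimator requires no convergence rate for the guide. It follows from a Taylor expansion that is uniform in the parameter and from a bound on the synthetic responses at the data points. Under (D) and (E), this yields the conclusion of TEV. Under (D) alone, it yields the same expansion with an explicit extra bias term.

## References

Ausset, G., Clémençon, S. & Portier, F. (2019). Empirical risk minimization under random censorship: theory and practice. arXiv:1906.01908.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

Chen, G. H. (2019). Nearest neighbor and kernel survival analysis: nonasymptotic error bounds and strong consistency rates. arXiv:1905.05285.

Dabrowska, D. M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist.* **17**, 1157–1167.

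Du, Y. & Akritas, M. G. (2002). I.i.d. representations of the conditional Kaplan–Meier process for arbitrary distributions. *Math. Methods Statist.* **11**, 152–182.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4**, 831–853.

El Ghouch, A. & Van Keilegom, I. (2008). Non-parametric regression with dependent censored data. *Scand. J. Stat.* **35**, 228–247.

Fan, J. & Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall, London.

Fan, J., Wu, Y. & Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153–4183.

Gill, R. D. & Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**, 1501–1555.

Glad, I. K. (1998). Parametrically guided non-parametric regression. *Scand. J. Stat.* **25**, 649–668.

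Hjort, N. L. & Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882–904.

Koul, H., Susarla, V. & Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Statist.* **9**, 1276–1288.

Martins-Filho, C., Mishra, S. & Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. *Econometric Reviews* **27**, 542–573.

Newey, W. K. & McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4. North-Holland, Amsterdam.

Robins, J. M. & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser, Boston.

Satten, G. A. & Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *Amer. Statist.* **55**, 207–210.

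Strawderman, R. L. & Baer, B. R. (2023). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020.

Talamakrouni, M., El Ghouch, A. & Van Keilegom, I. (2015). Guided censored regression. *Scand. J. Stat.* **42**, 214–233.

Talamakrouni, M., El Ghouch, A. & Van Keilegom, I. (2017). Parametrically guided local quasi-likelihood with censored data. *Electron. J. Stat.* **11**, 2773–2799.

Van Keilegom, I. & Akritas, M. G. (1999). Transfer of tail information in censored regression models. *Ann. Statist.* **27**, 1745–1784.

## Appendix: Proofs

**Proof of Proposition 1.** By continuity and compactness, $\rho=\inf_{z\in S}\{1-H(\tau|z)\}>0$. For $t\le\tau$, set
$$\psi_z(t)=\frac1{1-G(t^-|z)}\in[1,1/\rho],\qquad \hat\psi_z(t)=\frac1{1-\hat G(t^-|z)}.$$
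Since $F$ is continuous, almost surely no uncensored time $T_i$ is tied with another observation or is an atom of $G(\cdot|X_i)$. It is therefore enough to bound $|\hat\psi_{X_i}(T_i)-\psi_{X_i}(T_i)|$ for $T_i\le\tau$.

Write $k_l=k_l(z)$ and consider the three sums
$$A(z)=\sum_l|k_l|,\qquad R(t,z)=\sum_lk_l\mathbf I(T_l\ge t),$$
$$M(t,z)=\sum_lk_l\big\{\psi_z(t)\mathbf I(T_l\ge t)+\delta_l\psi_z(T_l)\mathbf I(T_l<t)-1\big\}.$$

*Step 1: their means.* Given $X_l=z$, the expression in braces has mean
$$P(Y\ge t|X=z)+P(Y<t|X=z)-1=0.$$
Substituting $\psi_z(T_l)=\psi_z(t)-\int_{[T_l,t)}d\psi_z$ shows that its mean given $X_l=w$ is
$$\psi_z(t)\{1-H_0(t^-|w)\}-\int_{s<t}H_1(s|w)\,d\psi_z(s)-1.\tag{8}$$
Subtract the value zero taken at $w=z$, and integrate against $h_0^{-1}K_0((w-z)/h_0)f_X(w)dw$. By (4), whose bound extends to left limits, $|EM(t,z)|\le2\beta_n(z)/\rho$. Likewise $ER(t,z)\ge\rho\,p_n(z)-2\beta_n(z)$ for $z\in S'$ and large $n$, and clearly $EA(z)\le c$.

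*Step 2: their fluctuations.* Bernstein's inequality states that a sum of independent centred variables, bounded by $L$ and with total variance at most $V$, exceeds $u$ in absolute value with probability at most $2\exp\{-u^2/(2V+2Lu/3)\}$. For each of our sums at a fixed $(t,z)$, both $L$ and $V$ are at most $c/(nh_0)$. Since $a_n\to0$, a deviation greater than a suitable multiple of $a_n$ has probability at most $2n^{-3}$ for large $n$.

The same holds at $(t,z)=(T_j,X_i)$. To see this, condition on observations $i$ and $j$, and note that omitting their terms changes each sum and its mean by $O(1/(nh_0))=O(a_n)$. A union bound over the $n^2$ pairs now shows that, with probability tending to one,
$$A(z)\le c,\qquad R(t,z)\ge1/c,\qquad |M(t,z)|\le c\{a_n+\beta_n(z)\}\tag{9}$$
for all observed $z\in S'$ and all observed $t\le\tau$.

*Step 3: mass balance.* Work on the event (9) and fix an observed $z\in S'$. At every observed time $t\le\tau$,
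$$\hat\psi_z(t)R(t,z)+\sum_{l:\,T_l<t}k_l\delta_l\hat\psi_z(T_l)=\sum_lk_l.\tag{10}$$
This is clear at the first observed time. Let $s<t\le\tau$ be consecutive observed times. If $s$ is a censoring time, its factor in (2) is $R(t,z)/R(s,z)>0$, so neither term on the left of (10) changes from $s$ to $t$. If $s=T_l$ is uncensored, then $\hat\psi_z$ does not change, and the amount $k_l\hat\psi_z(T_l)$ moves from the first term to the second. This proves (10).

With $\psi_z$ in place of $\hat\psi_z$, the left side of (10) exceeds the right side by $M(t,z)$. Hence $e=\hat\psi_z-\psi_z$ satisfies
$$e(t)R(t,z)+\sum_{l:\,T_l<t}k_l\delta_le(T_l)=-M(t,z).$$
By (9), with $\eta=c\{a_n+\beta_n(z)\}$,
$$|e(t)|\le\eta+c\sum_{l:\,T_l<t}|k_l|\,\delta_l\,|e(T_l)|.$$
Induction over the observed times, that is, the discrete Gronwall inequality, gives
$$|e(t)|\le\eta\prod_{l:\,T_l<t}(1+c|k_l|\delta_l)\le\eta\exp\{cA(z)\}.$$
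Since $A(z)\le c$, taking $(t,z)=(T_i,X_i)$ proves (5). □

**Proof of Theorem 1.** Put $r_\theta=m-m(\cdot,\theta)$. From (3) and $\sum_iW_i=1$,
$$\hat m_{\hat G,\hat\theta}(x)-m(x)=\sum_iW_i\varepsilon_i^*+\sum_iW_i(\hat Y_i^*-Y_i^*)+\sum_iW_i\{r_{\hat\theta}(X_i)-r_{\hat\theta}(x)\}.\tag{11}$$
Chebyshev's inequality gives $s_r\xrightarrow{P}f_X(x)\int u^rK(u)du$. Therefore $W_i=(nh)^{-1}K(U_i)(\alpha_0+\alpha_1U_i)$, where $\alpha_0\xrightarrow{P}1/f_X(x)$ and $\alpha_1\xrightarrow{P}0$. It follows that
$$\sum_i|W_i|=O_p(1),\qquad \sum_iW_iU_i^2=\alpha_0s_2+\alpha_1s_3\xrightarrow{P}\mu_K^2.$$

*The first sum in (11).* For $r=0,1$, let $\xi_r=(nh)^{-1/2}\sum_iK(U_i)U_i^r\varepsilon_i^*$. Its terms are independent, centred and bounded by $c(nh)^{-1/2}$, and its variance tends to $f_X(x)\sigma_*^2(x)\int u^{2r}K^2(u)du$. By the theorems of Lindeberg and Slutsky,
$$N_n:=(nh)^{1/2}\sum_iW_i\varepsilon_i^*=\alpha_0\xi_0+\alpha_1\xi_1\xrightarrow{d}\mathcal N(0,v(x)).$$

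*The second sum.* Only indices with $|X_i-x|\le h$ contribute, and $p_n\to f_X$ uniformly near $x$. By Proposition 1, this sum is $O_p(a_n+b_n)$.

*The third sum.* By (A.6), (B.1) and uniform continuity,
$$r_\theta(X_i)-r_\theta(x)=hU_ir_\theta'(x)+\tfrac12h^2U_i^2r_\theta''(x)+o(h^2),$$
uniformly over $\theta\in\Theta$ and $|U_i|\le1$. We may therefore set $\theta=\hat\theta$. As $\sum_iW_iU_i=0$, the third sum equals $B(x,\hat\theta)+o_p(h^2)$.

*Consistency of the guide.* To obtain (6), it remains to show that $\hat\theta\xrightarrow{P}\theta^*$, for then $B(x,\hat\theta)=B(x,\theta^*)+o_p(h^2)$. The estimator $\hat\theta$ minimizes
$$Q_n(\theta)=n^{-1}\sum_im(X_i,\theta)\{m(X_i,\theta)-2\hat Y_i^*\}.$$
By (D) and Proposition 1, replacing $\hat Y_i^*$ by $Y_i^*$ changes $Q_n$ by $o_p(1)$, uniformly in $\theta$. The resulting averages are equicontinuous on the compact set $\Theta$. By the law of large numbers, they converge in probability, pointwise and hence uniformly, to
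$$Q(\theta)=E(\phi(Y)-m(X,\theta))^2-E\phi(Y)^2.$$
Thus $Q(\hat\theta)\le Q(\theta^*)+o_p(1)$. Since $Q$ is continuous with unique minimizer $\theta^*$, consistency follows. This proves (i).

Part (ii) follows from (6), because $(nh)^{1/2}a_n=(h\log n/h_0)^{1/2}$ and $(nh)^{1/2}h^2=(nh^5)^{1/2}$.

For (iii), expand $f_X(z+w)\{H_j(t|z+w)-H_j(t|z)\}$ in $w$, uniformly for $z$ near $x$ and $t\le\tau$. It is always a multiple of $w$ plus $O(w^2)$. Hence $b_n=O(h_0^2)$, which is $O(a_n)$ when $nh_0^5=O(\log n)$. If $f_X$ has a bounded third derivative near $x$, the expression is a cubic without constant term plus $O(w^4)$. The kernel $K_0$ annihilates such cubics, so $b_n=O(h_0^4)=O(n^{-1/2})=O(a_n)$. □

**Proof of (7).** In Section 4.1, $\int|u|^3K_0(u)du=-7/256$ and $h=o(h_0)$. Therefore, uniformly for $|z|\le h$,
$$d_n(z):=\frac{h_0}{p_n(z)}\int uK_0(u)f_X(z+h_0u)du=-\frac7{512}h_0^3\,(1+o(1)).$$
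Repeat the proof of Proposition 1 for $|z|\le h$, keeping the weights $k_l(z)$ but replacing $\psi_z$ by $\psi_{z+d_n(z)}$. The functions $H_j(t|w)$ are affine in $w$. Hence (8) is affine in $w$ and vanishes at $w=z+d_n(z)$, which makes $EM(t,z)$ exactly zero. Steps 2 and 3 then give
$$\hat Y_i^*=\delta_i\phi(T_i)\psi_{X_i+d_n(X_i)}(T_i)+O_p(a_n),$$
uniformly over $|X_i|\le h$.

Here $a_n=o(h_0^3)$ and $\partial\psi_z(t)/\partial z=t\psi_z(t)^2/6$. Consequently, uniformly over the same indices,
$$\hat Y_i^*-Y_i^*=-\frac7{512}h_0^3\{V_i+o_p(1)\},\qquad V_i=\tfrac16\,\delta_i\phi(T_i)T_i\,\psi_{X_i}(T_i)^2.$$
The $V_i$ are bounded and have a continuous, positive regression function. The argument used for $s_r$ thus gives $\sum_iW_iV_i\xrightarrow{P}E(V_1|X_1=0)>0$. In (11), the first sum is $O_p(n^{-2/5})$ and the third is zero. Since $h_0^3=n^{-3/8}$, we obtain (7) with $\kappa=\frac7{512}E(V_1|X_1=0)$. □
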